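# An Approximate Randomness Condition for $n$ Parameters on $O(\log n)$ Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum models in which random measurements of the SLDs reach the attainable Cramér-Rao type bound up to a factor $1+\varepsilon$ for every weight. For $\varepsilon=0$ and a strictly positive state, $n$ parameters require $\lfloor n/2\rfloor$ qubits. We prove that for each fixed $\varepsilon>0$, $O(\log n)$ qubits suffice at every strictly positive state. This order is optimal. The proof constructs $n$ Hermitian matrices, of size polynomial in $n$, whose real linear combinations all have operator norm within a factor $1+\varepsilon$ of their normalized Hilbert-Schmidt norm. These matrices also give $n$ two-outcome measurements in polynomial dimension whose compatibility degree is within a factor $1+\varepsilon$ of the minimum $1/\sqrt n$. The degrees of the polynomials depend on $\varepsilon$.

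## 1 Introduction

When the symmetric logarithmic derivatives (SLDs) of a quantum model do not commute, one can choose one SLD at random and measure it. Hayashi minimized the weighted covariance over such random measurements. By linear programming duality, he showed that they are optimal among all locally unbiased measurements if and only if $X\rho X$ is the same operator for every SLD $X$ of unit length. He called this the randomness condition, verified it for a spin 1/2 system, and conjectured that it limits the number $n$ of parameters. See Ref. 1, and also Ref. 2 for spin 1/2.

Yamagata proved that random measurements are optimal in the spin-factor models, which are built from $n$ anticommuting Hermitian unitaries. See Ref. 3. Thus $n$ is unbounded, but these models need a Hilbert space of dimension $d\ge 2^{\lfloor n/2\rfloor}$. At a strictly positive state this cannot be avoided: the randomness condition forces $n\le 2\log_2 d+1$ (Proposition 1).

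The same exponential dimension appears in the theory of joint measurability. The compatibility degree of $n$ two-outcome measurements is at least $1/\sqrt n$, and anticommuting observables attain this value. See Refs. 4 and 5. Bluhm, Lancien and Nechita showed that random projections reach $31/\sqrt n$ when $d\ge n/3$. See Ref. 6. We know of no published construction in subexponential dimension, for either problem, in which the constant factor tends to 1.

Our purpose is to give such a construction. We show that the logarithmic limit on $n$ fails as soon as a fixed relative error is allowed:

> For $0<\varepsilon\le 1/2$ and $n\ge2$, every state of rank at least $n^{C(\varepsilon)}$ lies in an $n$-parameter model for which, at that state, random measurements are optimal up to the factor $1+\varepsilon$ for all weights.

This includes the maximally mixed state. Since every model has $n\le d^2-1$, the number of qubits, $O_\varepsilon(\log n)$, has the best possible order. The construction is probabilistic, and our exponent $C(\varepsilon)=(1/\varepsilon)^{O(1/\varepsilon^2)}$ is large.

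In §2, we define $\varepsilon$-random models and treat the case $\varepsilon=0$.

In §3, a sufficient condition is derived from Lagrange multipliers of the kind used in Ref. 1.

In §4, we state the main theorem, the existence of approximate spin systems of polynomial size. Its proof occupies Appendices A and B.

In §5, we obtain an $\varepsilon$-random model at every state of large rank. In §6, we obtain a single model which is approximately random on a ball of parameters. In §7, we treat joint measurability.

All Hilbert spaces are finite dimensional. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert-Schmidt norm, and $\tau$ for the trace divided by the dimension. Logarithms without a base are natural.

## 2 Random measurements and $\varepsilon$-random models

Let $\{\rho_\theta\}$ be a smooth model with $n$ real parameters, and fix a point $\rho$ of it. For $x\in\mathbf R^n$, let $\partial_x\rho$ be the derivative in the direction $x$. The SLD $X(x)$, chosen Hermitian and linear in $x$, and the SLD Fisher information matrix $J$ are given by
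$$
\partial_x\rho=\rho\circ X(x):=\tfrac12\bigl(\rho X(x)+X(x)\rho\bigr),\qquad x^TJx=\operatorname{tr}X(x)\rho X(x).
$$
We assume $J>0$. We call $X(x)$ a *unit SLD* if $x^TJx=1$.

A POVM $M$ on $\mathbf R^n$ is *locally unbiased* if
$$
\int x\operatorname{tr}\rho M(dx)=0,\qquad \int x\operatorname{tr}(\partial_y\rho)M(dx)=y\quad(y\in\mathbf R^n).
$$
We consider those $M$ whose covariance matrix $V_\rho(M)=\int xx^T\operatorname{tr}\rho M(dx)$ is finite. For a real symmetric weight $g>0$, put
$$
C_\rho(g):=\inf_M\operatorname{tr}gV_\rho(M),\qquad
C_{\rho,R}(g):=\Bigl(\operatorname{tr}\sqrt{g^{1/2}J^{-1}g^{1/2}}\Bigr)^2 .
$$
The first quantity is the attainable Cramér-Rao type bound. The second is the minimum over random measurements of SLDs. See Ref. 1, Theorem 3.

We recall the measurement which attains $C_{\rho,R}(g)$. Take coordinates in which $J=I$ and $g$ is diagonal. Choose $i$ with probability $w_i=\sqrt{g_{ii}}/\operatorname{tr}\sqrt g$, measure $X(e_i)$, and on obtaining $\lambda$ report $\lambda e_i/w_i$. This measurement is locally unbiased, and its covariance matrix is $(\operatorname{tr}\sqrt g)\,g^{-1/2}$. In particular, $C_\rho(g)\le C_{\rho,R}(g)$.

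**Definition 1.** A model is *$\varepsilon$-random* at $\rho$ if
$$
C_{\rho,R}(g)\le(1+\varepsilon)\,C_\rho(g)\quad\text{for every }g>0 .
$$

The random models of Ref. 1 are the $0$-random ones. The definition also gives a comparison of whole covariance matrices.

**Lemma 1.** *Let the model be $\varepsilon$-random at $\rho$. For every locally unbiased $M$, there is a locally unbiased random measurement $M'$ with $V_\rho(M')\le(1+\varepsilon)V_\rho(M)$.*

**Proof.** Take $J=I$ and put $V=V_\rho(M)$, which is positive definite by the SLD Cramér-Rao inequality. Put $g=V^{-2}$ and $t=\operatorname{tr}V^{-1}$. Then
$$
t^2=C_{\rho,R}(g)\le(1+\varepsilon)\operatorname{tr}gV=(1+\varepsilon)t .
$$
The optimal random measurement for $g$ has covariance matrix $tV$. $\square$

For comparison with our results, we record the exact case.

**Proposition 1.** *If a model on $\mathbf C^d$ is $0$-random at a state $\rho>0$, then $d\ge2^{\lfloor n/2\rfloor}$.*

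**Proof.** By Theorem 7 of Ref. 1, $X\rho X$ is the same for all unit SLDs $X$. Take $J=I$ and put $Y_i=\rho^{1/2}X(e_i)\rho^{1/2}$. By polarization, the $Y_i$ anticommute and have a common square, which is nonzero. This square commutes with every $Y_i$. On an eigenspace with positive eigenvalue, the $Y_i$ are therefore multiples of $n$ anticommuting Hermitian unitaries. Every nonzero module of the Clifford algebra on $n$ generators has dimension at least $2^{\lfloor n/2\rfloor}$. $\square$

## 3 Lagrange multipliers

The next lemma is an instance of the weak duality in Ref. 1, Theorem 5.

**Lemma 2.** *Suppose that a real symmetric matrix $Q>0$ and a state $\sigma$ satisfy*
$$
(x^TQx)\,\rho-2\,\partial_x\rho+\sigma\ge0\qquad(x\in\mathbf R^n). \tag{1}
$$
*If $Q\le(1+\varepsilon)J$, then the model is $\varepsilon$-random at $\rho$.*

**Proof.** Given $g>0$, put
$$
w=(Q^{-1/2}gQ^{-1/2})^{1/2},\qquad t=\operatorname{tr}w,\qquad a=Q^{-1/2}wQ^{1/2}.
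$$
Then $a^TQa=g$ and $\operatorname{tr}a=t$. Substituting $ax/t$ for $x$ in (1), we get
$$
(x^Tgx)\,\rho-2t\,\partial_{ax}\rho+t^2\sigma\ge0 .
$$
Integrate against a locally unbiased $M$ and take the trace. The result is $\operatorname{tr}gV_\rho(M)-2t\operatorname{tr}a+t^2\ge0$. Hence
$$
C_\rho(g)\ge t^2=\Bigl(\operatorname{tr}\sqrt{g^{1/2}Q^{-1}g^{1/2}}\Bigr)^2 .
$$
Since $J^{-1}\le(1+\varepsilon)Q^{-1}$, the right side is at least $C_{\rho,R}(g)/(1+\varepsilon)$. $\square$

**Corollary 1 (approximate randomness condition).** *Suppose that a Hermitian operator $S$ satisfies*
$$
\operatorname{tr}S\le1+\varepsilon,\qquad X\rho X\le S\quad\text{for every unit SLD }X. \tag{2}
$$
*Then the model is $\varepsilon$-random at $\rho$.*

**Proof.** Write $X(x)=yX$, where $X$ is a unit SLD and $y^2=x^TJx$. Then
$$
(x^TJx)\rho-2\partial_x\rho+S\ge(y-X)\rho(y-X)\ge0 .
$$
Put $\beta=\operatorname{tr}S\ge1$. Substitute $\beta x$ for $x$ and divide by $\beta$. We obtain (1) with $Q=\beta J$ and $\sigma=S/\beta$. $\square$

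For $\varepsilon=0$, comparing traces shows that (2) is exactly the randomness condition.

## 4 Approximate spin systems

**Definition 2.** Traceless Hermitian $d\times d$ matrices $A_1,\dots,A_n$ form a *$\delta$-spin system* if $A(x):=\sum_ix_iA_i$ satisfies
$$
\|A(x)\|\le|x|,\qquad \tau\bigl(A(x)^2\bigr)\ge(1-\delta)|x|^2\qquad(x\in\mathbf R^n). \tag{3}
$$

For $\delta=0$, condition (3) says that $A(x)^2=|x|^2$. Thus a $0$-spin system consists of anticommuting Hermitian unitaries, and $d\ge2^{\lfloor n/2\rfloor}$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Put $\gamma(\delta):=(1/\delta)^{c/\delta^2}$. For every $0<\delta\le1/2$ and $n\ge2$, there is a $\delta$-spin system of $n$ matrices of size $d\le n^{\gamma(\delta)}$.*

The familiar approximations of anticommuting matrices do not give (3). Large Gaussian Hermitian matrices have $\|A\|^2\approx4\tau(A^2)$, which corresponds to $\delta\approx3/4$. Nearly orthogonal vectors in a small Clifford algebra give many matrices which nearly anticommute in pairs, as in Ref. 7, but these matrices are linearly dependent.

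Also, the trace inequality in (3) cannot be replaced by the operator inequality $A(x)^2\ge(1-\delta)|x|^2$. A real space of Hermitian $d\times d$ matrices whose nonzero members are invertible has dimension at most $2\log_2d+1$. See Ref. 8. For large $n$, therefore, some $A(x)$ with $x\ne0$ in Theorem 1 must be singular.

We outline the proof. If Hermitian operators $Z_1,\dots,Z_k$ commute, they can be made to anticommute by attaching signs. The square of their normalized sum is then $\frac1k\sum_jZ_j^2$. For copies of one random matrix on separate tensor factors, this averaging does not reduce the norm, because all the $Z_j^2$ can be maximal at once.

We therefore couple all $k$ factors to one auxiliary system. The coupled operators $Z_j$ commute only on an almost invariant subspace. This is enough to bound the square of the compression to that subspace. At the same time, $Z_j^2$ can be appreciably larger than its mean only if the $j$-th factor is entangled with the auxiliary system. Few factors can be so entangled at once, and hence $\frac1k\sum_jZ_j^2$ has norm close to 1.

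The auxiliary system is constructed in Appendix A, and the proof is completed in Appendix B.

## 5 Models through a given state

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $n\ge2$. Every state $\rho$ of rank at least $(2n)^{\gamma(\varepsilon/4)}$ belongs to an $n$-parameter model which is $\varepsilon$-random at $\rho$.*

**Proof.** Put $\delta=\varepsilon/4$. Theorem 1 gives a $\delta$-spin system $A_1,\dots,A_{2n}$ of size $d\le\operatorname{rank}\rho$. Let it act on a subspace $\mathcal H_0$ spanned by $d$ eigenvectors of $\rho$ with positive eigenvalues. Put $\rho_0=\rho|_{\mathcal H_0}$ and $s=\operatorname{tr}\rho_0^{-1}$.

The Haar average of $\sum_i\operatorname{tr}\rho_0^{-1}uA_i^2u^*$ over unitaries $u$ on $\mathcal H_0$ is $s\sum_i\tau(A_i^2)$. After a common unitary conjugation of the $A_i$, we may therefore assume
$$
\sum_i\operatorname{tr}\rho_0^{-1}A_i^2\ge2n(1-\delta)s. \tag{4}
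$$
Extending operators by zero outside $\mathcal H_0$, define
$$
X(x):=s^{-1/2}\rho_0^{-1/2}A(x)\rho_0^{-1/2}\qquad(x\in\mathbf R^{2n}).
$$
Then $\operatorname{tr}\rho X(x)=0$, and
$$
X(x)\rho X(x)=s^{-1}\rho_0^{-1/2}A(x)^2\rho_0^{-1/2}\le|x|^2\,s^{-1}\rho_0^{-1}. \tag{5}
$$

By (5), the eigenvalues of the quadratic form $\operatorname{tr}X(x)\rho X(x)$ are at most 1. By (4), their sum is at least $2n(1-\delta)$. Hence at least $n$ of them are at least $1-2\delta$. Let $E$ be the span of $n$ corresponding eigenvectors.

For small $\theta\in E$, the operators $\rho+\rho\circ X(\theta)$ are states. They form an $n$-parameter model whose SLDs at $\rho$ are the $X(x)$ with $x\in E$. If $X(x)$ is a unit SLD, then $|x|^2\le(1-2\delta)^{-1}$. By (5), condition (2) holds with
$$
S=\frac{\rho_0^{-1}}{(1-2\delta)s},\qquad \operatorname{tr}S=\frac1{1-\varepsilon/2}\le1+\varepsilon .
$$
Corollary 1 completes the proof. $\square$

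In these models $C_\rho(J)\ge n^2/(1+\varepsilon)$. The SLD Cramér-Rao bound for the weight $J$ is $n$, and every model has $C_\rho(J)\le n^2$. Thus the SLD bound is missed by almost the largest possible factor.

## 6 $n$-parameter Bloch ball model

We next give an analogue of the full spin 1/2 model. Here one model works at all points away from the boundary of the ball.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, and let $A_1,\dots,A_n$ be an $(\varepsilon/3)$-spin system of size $d$. The model*
$$
\rho_\theta=\frac{1+A(\theta)}d,\qquad|\theta|<1,
$$
*is $\dfrac{\varepsilon}{1-|\theta|^2}$-random at each $\rho_\theta$. For $n\ge2$, one can take $d\le n^{\gamma(\varepsilon/3)}$.*

**Proof.** Fix $\theta$. Put $Q=(I-\theta\theta^T)^{-1}$ and
$$
q=x^TQx=|x|^2+\frac{(\theta\cdot x)^2}{1-|\theta|^2}.
$$
We have
$$
q\rho_\theta-2\partial_x\rho_\theta+\rho_{-\theta}=\frac1d\Bigl(q+1+A\bigl((q-1)\theta-2x\bigr)\Bigr).
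$$
This operator is nonnegative by (3), because
$$
(q+1)^2-|(q-1)\theta-2x|^2=(1-|\theta|^2)\Bigl(q-1+\frac{2\,\theta\cdot x}{1-|\theta|^2}\Bigr)^2\ge0 .
$$
Thus (1) holds with $\sigma=\rho_{-\theta}$.

It remains to compare $Q$ with $J$. Put $\delta=\varepsilon/3$ and $\Gamma_{ij}=\tau(A_iA_j)$, so that $\Gamma\ge(1-\delta)I$. For any Hermitian $B$, expanding $\operatorname{tr}\rho_\theta(X(x)-B)^2\ge0$ gives
$$
x^TJx\ge2\operatorname{tr}(\partial_x\rho_\theta)B-\operatorname{tr}\rho_\theta B^2 .
$$
Take $B=A(\Gamma^{-1}z)-\theta\cdot z$ with $z\in\mathbf R^n$. Then $\operatorname{tr}(\partial_x\rho_\theta)B=x\cdot z$, and
$$
\operatorname{tr}\rho_\theta B^2\le(1-\delta)^{-2}|z|^2-(\theta\cdot z)^2\le z^TQ^{-1}z+\varepsilon|z|^2\le\beta\,z^TQ^{-1}z ,
$$
where $\beta=1+\varepsilon/(1-|\theta|^2)$. Here we used $(1-\delta)^{-2}\le1+3\delta$ for $\delta\le1/6$. Choosing $z=Qx/\beta$, we get $J\ge Q/\beta$. Now apply Lemma 2. The bound on $d$ is Theorem 1. $\square$

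## 7 Joint measurability

Let $B_1,\dots,B_n$ be Hermitian contractions. Their *compatibility degree* is the largest $t\in[0,1]$ for which the two-outcome measurements $\{(1\pm tB_i)/2\}$ are the marginals of one POVM. It is always at least $1/\sqrt n$. See Refs. 4 and 5.

**Corollary 2.** *Let $0<\varepsilon\le1/2$ and $n\ge2$. In every dimension at least $n^{\gamma(\varepsilon/2)}$, there are $n$ Hermitian unitaries whose compatibility degree is at most $(1+\varepsilon)/\sqrt n$.*

**Proof.** Take an $(\varepsilon/2)$-spin system from Theorem 1. Let $B_i$ be the sign of $A_i$, with value $+1$ on the kernel. Then
$$
\tau(A_iB_i)=\tau(|A_i|)\ge\tau(A_i^2)\ge1-\varepsilon/2 .
$$
A joint POVM $\{M_s\}_{s\in\{\pm1\}^n}$ satisfies $\sum_ss_iM_s=tB_i$. Therefore
$$
tn(1-\varepsilon/2)\le\sum_s\tau\bigl(A(s)M_s\bigr)\le\sqrt n\sum_s\tau(M_s)=\sqrt n ,
$$
and $t\le(1+\varepsilon)/\sqrt n$. In a larger dimension, extend each $B_i$ by the identity. A joint POVM for the extensions compresses to one for the $B_i$. $\square$

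## 8 Conclusions

At a strictly positive state on $\mathbf C^d$, exact optimality of random measurements permits at most $2\log_2d+1$ parameters. For each fixed $\varepsilon>0$ and all large $d$, optimality up to the factor $1+\varepsilon$ permits a positive power of $d$. Thus the limit which the randomness condition places on the number of parameters does not survive any fixed relative error.

We have determined the order of the number of qubits for fixed $\varepsilon$, but not its dependence on $\varepsilon$. In particular, we do not know whether $\delta$-spin systems exist with $d\le C(\delta)\,n^{C}$ for an absolute constant $C$.

# Appendices

## A Unitaries commuting on a subspace

In this appendix we construct the auxiliary system.

**Theorem 4.** *There is an absolute constant $c_1$ with the following property. For $0<\eta\le1/2$, there are a Hilbert space $\mathcal K$, a nonzero orthogonal projection $\Pi$ on $\mathcal K$, and unitaries $W_1,\dots,W_r$ on $\mathcal K$ such that*
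$$
[W,W']\,\Pi=0\qquad\text{for all }W,W'\in\{W_1,W_1^*,\dots,W_r,W_r^*\}, \tag{6}
$$
$$
\frac1r\sum_\mu\|\Pi W_\mu\Pi\|_2^2\ge(1-\eta)\operatorname{tr}\Pi, \tag{7}
$$
$$
\frac1r\sum_\mu|\langle\phi|W_\mu\psi\rangle|^2\le\eta^2\qquad\text{for all unit vectors }\phi,\psi\in\mathcal K. \tag{8}
$$
*Moreover, $r$ and $\log\dim\mathcal K$ are at most $(1/\eta)^{c_1/\eta^2}$.*

Thus the unitaries commute exactly on an almost invariant subspace, although they are far from having a common eigenvector.

We start from translations on a torus with one puncture. This is a discrete form of the mechanism behind Nelson's example and the Aharonov-Bohm effect. See Refs. 9 and 10. We then take a tensor power and cut out a level set, as in the work on spherical cubes and toric spines. See Refs. 11 and 12.

### A.1 Punctured torus

Let $R=t^2$ with an integer $t\ge4$. Put $\Lambda=(\mathbf Z/R\mathbf Z)^2$ and $O=\{0,1\}^2\subset\Lambda$. Let $u,v$ be unitaries on $\mathbf C^4$ with $uv=ivu$, for example the clock and shift matrices. On $\ell^2(\Lambda)\otimes\mathbf C^4$, define unitaries
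$$
U_1\bigl(|a,b\rangle\otimes\xi\bigr)=|a+1,b\rangle\otimes u^{[a=0]}\xi,\qquad
U_2\bigl(|a,b\rangle\otimes\xi\bigr)=|a,b+1\rangle\otimes v^{[b=0]}\xi .
$$
Here $[a=0]$ is 1 if $a=0$ and is 0 otherwise. Put $\mathcal S=\{U_1,U_1^*,U_2,U_2^*\}$.

**Lemma 3.** *Any two members of $\mathcal S$ commute on $|p\rangle\otimes\mathbf C^4$ for $p\notin O$.*

**Proof.** Only pairs $U_1^{\pm1},U_2^{\pm1}$ need checking. The operator $U_1^{\pm1}$ leaves $b$ fixed. It applies to $\xi$ a matrix which depends only on $a$ and is the identity unless $a\in\{0,1\}$. The same holds for $U_2^{\pm1}$ with $a$ and $b$ exchanged. Thus both orders involve the same two matrices, and for $p\notin O$ one of them is the identity. $\square$

**Lemma 4.** *The Hermitian operator $H:=\frac14\sum_{s\in\mathcal S}s\otimes s^*$ satisfies $\|H\|\le1-1/(8R^2)$.*

**Proof.** Fix a sign $\pm$, and put $\hat U_j=\pm U_j\otimes U_j^*$ for $j=1,2$. We have $U_1^R=1\otimes u$ and $U_2^R=1\otimes v$. Since $uv=ivu$ and $u^*v^*=iv^*u^*$, the operators $\hat U_1^R$ and $\hat U_2^R$ anticommute.

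For a unit vector $\psi$, put $\alpha_j=|\hat U_j\psi-\psi|$. By telescoping,
$$
2=\bigl|(\hat U_1^R\hat U_2^R\psi-\psi)+(\hat U_2^R\hat U_1^R\psi-\psi)\bigr|\le2R(\alpha_1+\alpha_2).
$$
Therefore
$$
1\mp\langle\psi|H\psi\rangle=\frac{\alpha_1^2+\alpha_2^2}4\ge\frac1{8R^2}.
$$
Both signs are allowed, so the lemma follows. $\square$

Let $\pi$ be the transition matrix of the simple random walk on $\Lambda$. The next lemma says that avoiding the puncture costs much less than the gap in Lemma 4.

**Lemma 5.** *There is a unit vector $f\ge0$ in $\ell^2(\Lambda)$ which vanishes on $O$ and satisfies*
$$
\langle f|\pi f\rangle\ge1-\frac{24}{R^2\log R}.
$$

**Proof.** Let $|p|_\infty$ be the maximum-norm distance from $p$ to $0$ in $\Lambda$. Put $f_0(0)=0$ and
$$
f_0(p)=\min\Bigl(1,\frac{\log|p|_\infty}{\log t}\Bigr)\qquad(p\ne0).
$$
Then $f_0$ vanishes on $O$. It equals 1 outside a set of $(2t-1)^2\le R^2/2$ points, so $|f_0|^2\ge R^2/2$.

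The function changes only along edges from $|p|_\infty=j$ to $|p|_\infty=j+1$ with $1\le j<t$. For each $j$ there are $4(2j+1)\le12j$ such edges, and the change is at most $1/(j\log t)$. Hence
$$
\langle f_0|(1-\pi)f_0\rangle=\frac14\sum_{\text{edges }pp'}\bigl(f_0(p)-f_0(p')\bigr)^2
\le\frac3{\log^2t}\sum_{j=1}^{t-1}\frac1j\le\frac6{\log t}=\frac{12}{\log R}.
$$
Take $f=f_0/|f_0|$. $\square$

### A.2 Proof of Theorem 4

Put $\ell=\lceil\log(4/\eta^2)\rceil$. Let $R$ be the smallest power of 4 with $\log R\ge6144\,\ell/\eta^2$. Put
$$
L=8\ell R^2,\qquad \mathcal K=\bigl(\ell^2(\Lambda)\otimes\mathbf C^4\bigr)^{\otimes L}\cong\ell^2(\Lambda^L)\otimes(\mathbf C^4)^{\otimes L}.
$$

*Step 1: the projection.* Put $F=f^{\otimes L}$ and $\pi_L=\pi^{\otimes L}$. By Lemma 5 and Bernoulli's inequality,
$$
\langle F|\pi_LF\rangle\ge1-\kappa,\qquad \kappa:=\frac{24L}{R^2\log R}\le\frac{\eta^2}{32}.
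$$
For $h\ge0$, let $\Omega_h=\{p\in\Lambda^L:F(p)^2>h\}$. Then $\int_0^\infty\#\Omega_h\,dh=1$. Since $\pi_L$ is symmetric and stochastic, the Cauchy-Schwarz inequality gives
$$
\begin{aligned}
\int_0^\infty\sum_{p\in\Omega_h,\,p'\notin\Omega_h}\pi_L(p,p')\,dh
&=\frac12\sum_{p,p'}\pi_L(p,p')\,\bigl|F(p)-F(p')\bigr|\,\bigl(F(p)+F(p')\bigr)\\
&\le\frac12\cdot\sqrt{2\kappa}\cdot2\le\frac\eta4 .
\end{aligned}
$$
Hence some nonempty $\Omega=\Omega_h$ satisfies
$$
\sum_{p\in\Omega,\,p'\notin\Omega}\pi_L(p,p')\le\frac\eta4\,\#\Omega. \tag{9}
$$
Let $\Pi$ be the projection onto $\ell^2(\Omega)\otimes(\mathbf C^4)^{\otimes L}$.

*Step 2: the unitaries.* Choose $W_1,\dots,W_r$ independently, each of the form $s_1\otimes\dots\otimes s_L$ with independent uniform $s_j\in\mathcal S$. The number $r$ is fixed in Step 3.

Since $F>0$ on $\Omega$, we have $\Omega\subset(\Lambda\setminus O)^L$. Applying Lemma 3 in each factor, we see that (6) holds for every choice.

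The operator $W_\mu$ maps the fibre over $p\in\Lambda^L$ unitarily onto the fibre over a point with distribution $\pi_L(p,\cdot)$. Thus $1-\|\Pi W_\mu\Pi\|_2^2/\operatorname{tr}\Pi$ is the fraction of points of $\Omega$ which $W_\mu$ moves out of $\Omega$. By (9), its mean is at most $\eta/4$. By Markov's inequality, (7) fails with probability at most $1/4$.

*Step 3: condition (8).* Put $H_\mu=\frac12(W_\mu\otimes W_\mu^*+W_\mu^*\otimes W_\mu)$. These are independent Hermitian contractions of size $D=(\dim\mathcal K)^2$. Up to the order of tensor factors, their mean is $H^{\otimes L}$. By Lemma 4,
$$
\|\mathbf EH_\mu\|\le e^{-\ell}\le\eta^2/4 .
$$

We use the matrix Hoeffding inequality. See Ref. 13, Theorem 1.3. For independent Hermitian $D\times D$ matrices $B_1,\dots,B_r$ with mean zero and norm at most 2, it gives
$$
\Pr\Bigl(\Bigl\|\frac1r\sum_\mu B_\mu\Bigr\|\ge a\Bigr)\le2De^{-ra^2/32}.
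$$
Take $B_\mu=H_\mu-\mathbf EH_\mu$, $a=\eta^2/4$ and $r=\lceil512\,\eta^{-4}\log(8D)\rceil$. With probability at least $3/4$, we have $\|\frac1r\sum_\mu H_\mu\|\le\eta^2/2$. This implies (8), because
$$
2\langle\phi\otimes\psi|H_\mu(\psi\otimes\phi)\rangle=|\langle\phi|W_\mu\psi\rangle|^2+|\langle\phi|W_\mu^*\psi\rangle|^2 .
$$

Therefore (6), (7) and (8) hold together with probability at least $1/2$. Finally, $\log R=O(\eta^{-2}\log(1/\eta))$ and $\log\dim\mathcal K=L\log(4R^2)$. These give the bounds on $r$ and $\dim\mathcal K$. $\square$

## B Proof of Theorem 1

### B.1 Gaussian matrices

The dependence on $n$ enters only through the following lemma. Its first part is a net argument close to the estimates for random subspaces in Ref. 14. Put $c_0=110$.

**Lemma 6.** *Let $n\ge1$, $r\ge2$ and $m=nr^2$. There are real linear maps $G_1,\dots,G_r$ from $\mathbf R^n$ to the complex $m\times m$ matrices with the following properties. For all unit vectors $x\in\mathbf R^n$ and $\phi\in\mathbf C^m$, writing $G_\mu=G_\mu(x)$, we have*
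$$
\bigl\|\bigl(\langle G_\mu\phi|G_\nu\phi\rangle\bigr)_{\mu\nu}-I_r\bigr\|_2\le c_0,\qquad
\bigl\|\bigl(\langle G_\mu^*\phi|G_\nu^*\phi\rangle\bigr)_{\mu\nu}-I_r\bigr\|_2\le c_0, \tag{10}
$$
$$
\bigl(\tau(G_\mu^*G_\nu)\bigr)_{\mu\nu}\ge(1-2/r)I_r. \tag{11}
$$

**Proof.** Put $G_\mu(x)=\sum_ax_aG_{\mu a}$. Take all entries of the $G_{\mu a}$ to be independent, circularly symmetric complex Gaussian variables of variance $1/m$.

The $nr\times nr$ matrix $\Gamma=\bigl(\tau(G_{\mu a}^*G_{\nu b})\bigr)$ has mean $I$, and each entry has variance $m^{-2}$. Thus $\mathbf E\|\Gamma-I\|_2^2=r^{-2}$, and $\|\Gamma-I\|\le2/r$ with probability at least $3/4$. The matrix in (11) is the compression of $\Gamma$ by the isometry $y\mapsto y\otimes x$. So this event implies (11) for all $x$.

For a Hermitian $r\times r$ matrix $B$, put
$$
h(x,\phi,B)=\sum_{\mu,\nu}B_{\mu\nu}\langle G_\mu(x)\phi|G_\nu(x)\phi\rangle-|x|^2|\phi|^2\operatorname{tr}B .
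$$
Fix $x,\phi,B$ with $|x|=|\phi|=\|B\|_2=1$, and let $b_\mu$ be the eigenvalues of $B$. The entries of the vectors $G_\mu(x)\phi$ are independent complex Gaussian variables of variance $1/m$. Hence $h$ has the distribution of
$$
\frac1m\sum_{i=1}^m\sum_{\mu=1}^rb_\mu(E_{i\mu}-1),
$$
where the $E_{i\mu}$ are independent exponential variables of mean 1. For $|s|\le1/2$, we have $\mathbf Ee^{s(E_{i\mu}-1)}=e^{-s}/(1-s)\le e^{s^2}$. Therefore $\mathbf Ee^{\pm mh/2}\le e^{m/4}$, and
$$
\Pr(|h|>20)\le2e^{-39m/4}.
$$

The unit sphere of $\mathbf R^N$ has a $\frac14$-net with at most $9^N$ points. Choose such nets for $x$, $\phi$ and $B$. They give at most $9^{n+2m+r^2}\le9^{4m}$ triples. The adjoints $G_{\mu a}^*$ have the same joint distribution as the $G_{\mu a}$. Thus, except with probability
$$
4\cdot9^{4m}e^{-39m/4}<\tfrac14\qquad(m\ge4),
$$
we have $|h|\le20$ on all these triples, both for $G$ and for $G^*$.

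The function $h$ is a real quadratic form in $x$, a real quadratic form in $\phi$, and linear in $B$. Passing from a $\frac14$-net to the sphere increases the maximum modulus by a factor at most 2 for a quadratic form, and at most $4/3$ for a linear form. Applying this to each variable in turn, we get $|h|\le20\cdot\frac{16}3<c_0$ on the product of the spheres. The supremum over $B$ gives (10). Both events occur together with positive probability. $\square$

### B.2 Averaging over factors

The next lemma is a de Finetti type estimate. Proving such estimates by measuring the factors in succession is a known method. See Ref. 15. We need a version which does not depend on the dimension of the factors.

**Lemma 7.** *Let $K=\sum_{\alpha=1}^pD_\alpha\otimes B_\alpha$ act on $\mathcal E\otimes\mathcal K$. Assume that $D_\alpha$ and $B_\alpha$ are Hermitian, $\|D_\alpha\|\le b$ and $\|B_\alpha\|\le1$. Assume also that the expectation of $K$ in every unit product vector is at most $h$. Let $K_j$ denote $K$ acting on $\mathcal K$ and the $j$-th factor of $\mathcal E^{\otimes k}$. Then*
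$$
\frac1k\sum_{j=1}^kK_j\le h+\frac{b\,p^{3/2}}{\sqrt k}.
$$

**Proof.** Consider the following random measurement $M$ on $\mathcal E$. Choose $\alpha$ uniformly, measure $D_\alpha$, and on obtaining $\lambda$ report $y=p\lambda e_\alpha\in\mathbf R^p$. Then $|y|\le pb$ and $\sum_yy_\alpha M(y)=D_\alpha$.

Put $B(y)=\sum_\alpha y_\alpha B_\alpha$, so that $\|B(y)\|\le\sqrt p\,|y|$. We have
$$
\frac1k\sum_jK_j=\sum_{y^1,\dots,y^k}M(y^1)\otimes\dots\otimes M(y^k)\otimes B(\bar y),\qquad\bar y=\frac1k\sum_jy^j .
$$
Fix any state on $\mathcal E^{\otimes k}\otimes\mathcal K$. The expectation of this operator is at most $\mathbf E\,\lambda_{\max}(B(\bar y))$, where $y^1,\dots,y^k$ are the outcomes of $M^{\otimes k}$ in that state.

Put $z^j=\mathbf E[y^j\mid y^1,\dots,y^{j-1}]$ and $\bar z=\frac1k\sum_jz^j$. Then $z^j_\alpha=\operatorname{tr}\omega_jD_\alpha$, where $\omega_j$ is the conditional state of the $j$-th factor. The assumption on product vectors gives $B(z^j)\le h$, and so $B(\bar z)\le h$.

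The vectors $y^j-z^j$ are martingale differences. Hence $\mathbf E|\bar y-\bar z|^2\le p^2b^2/k$, and
$$
\mathbf E\,\lambda_{\max}(B(\bar y))\le h+\sqrt p\;\mathbf E|\bar y-\bar z|\le h+\frac{b\,p^{3/2}}{\sqrt k}.\qquad\square
$$

### B.3 Construction

Put $\eta=\delta/222$, and take $\mathcal K,\Pi,W_1,\dots,W_r$ from Theorem 4. Setting $\phi=W_1\psi$ in (8) shows that $r\ge\eta^{-2}\ge2/\eta$. Take $m$ and $G_\mu$ from Lemma 6. Put
$$
k=\lceil64r^4/\eta^2\rceil,\qquad\mathcal E=\mathbf C^2\otimes\mathbf C^m .
$$
For $x\in\mathbf R^n$, define
$$
Y(x)=\frac1{\sqrt r}\sum_\mu G_\mu(x)\otimes W_\mu,\qquad
Z(x)=|0\rangle\langle1|\otimes Y(x)+|1\rangle\langle0|\otimes Y(x)^* .
$$
Thus $Z(x)$ is a Hermitian operator on $\mathcal E\otimes\mathcal K$.

On $\mathcal E^{\otimes k}\otimes\mathcal K$, let $Z_j(x)$ be $Z(x)$ acting on the $j$-th factor and on $\mathcal K$. Let $\zeta_j$ be the Pauli matrix $\operatorname{diag}(1,-1)$ on the qubit of the $j$-th factor. We also write $\Pi$ for its tensor product with an identity. Using Jordan-Wigner signs, define
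$$
\hat Z_j(x)=\zeta_1\cdots\zeta_{j-1}Z_j(x),\qquad
\hat A(x)=\frac1{\sqrt k}\sum_{j=1}^k\hat Z_j(x),\qquad
\tilde A(x)=\Pi\hat A(x)\Pi .
$$
We regard $\tilde A(x)$ as an operator on $\mathcal H:=\mathcal E^{\otimes k}\otimes\Pi\mathcal K$. It is Hermitian and linear in $x$. It is traceless, because its $j$-th term is off-diagonal in the $j$-th qubit.

From now on, we fix a unit vector $x$ and omit it from the notation.

### B.4 Operator norm

**Lemma 8.** $\ \tilde A^2\le\Pi\Bigl(\dfrac1k\displaystyle\sum_jZ_j^2\Bigr)\Pi$.

**Proof.** Let $i<j$. Operators on different factors of $\mathcal E^{\otimes k}$ commute. Hence $[Z_i,Z_j]$ is a sum of terms $E\otimes[W,W']$, where $E$ acts on $\mathcal E^{\otimes k}$ and $W,W'$ are as in (6). Thus $[Z_i,Z_j]\Pi=0$.

The operator $\zeta_i$ anticommutes with $Z_i$ and commutes with the other $Z_j$. Therefore
$$
(\hat Z_i\hat Z_j+\hat Z_j\hat Z_i)\Pi=-\zeta_i\cdots\zeta_{j-1}[Z_i,Z_j]\Pi=0,\qquad \hat Z_j^2=Z_j^2 .
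$$
It follows that $\hat A^2\Pi=\frac1k\sum_jZ_j^2\,\Pi$. Finally, $\tilde A^2=\Pi\hat A\Pi\hat A\Pi\le\Pi\hat A^2\Pi$. $\square$

**Lemma 9.** $\ \dfrac1k\displaystyle\sum_jZ_j^2\le1+2c_0\eta$.

**Proof.** We apply Lemma 7 to
$$
K:=Z^2-1=|0\rangle\langle0|\otimes(YY^*-1)+|1\rangle\langle1|\otimes(Y^*Y-1).
$$
Since the $W_\mu$ are unitary,
$$
Y^*Y-1=\frac1r\sum_{\mu,\nu}(G_\mu^*G_\nu-\delta_{\mu\nu})\otimes W_\mu^*W_\nu. \tag{12}
$$
The same formula holds for $YY^*-1$ when every $G_\mu$ and $W_\mu$ is replaced by its adjoint.

Let $\phi\in\mathbf C^m$ and $\psi\in\mathcal K$ be unit vectors. The matrix $\Xi_{\mu\nu}=\frac1r\langle W_\mu\psi|W_\nu\psi\rangle$ is nonnegative and has trace 1. Its nonzero eigenvalues are those of $\frac1r\sum_\mu|W_\mu\psi\rangle\langle W_\mu\psi|$. By (8), they are at most $\eta^2$. Hence $\|\Xi\|_2\le\eta$.

By (10), (12) and the Cauchy-Schwarz inequality, the expectation of $Y^*Y-1$ in $\phi\otimes\psi$ is at most $c_0\eta$. Condition (8) also holds for the $W_\mu^*$, so the same bound applies to $YY^*-1$. Since $K$ is diagonal in the qubit, its expectation in every unit product vector of $\mathcal E\otimes\mathcal K$ is at most $h:=c_0\eta$.

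By (12), $K$ is a sum of $2r^2$ terms $D\otimes B$ with $B$ unitary. By (10), each $D$ has numerical radius at most $c_0/r$, so its Hermitian real and imaginary parts have norm at most $c_0/r$. Since $K$ is Hermitian, we may replace each term by its Hermitian part,
$$
\operatorname{Re}D\otimes\operatorname{Re}B-\operatorname{Im}D\otimes\operatorname{Im}B .
$$
Thus Lemma 7 applies with $p=4r^2$ and $b=c_0/r$. It gives
$$
\frac1k\sum_j(Z_j^2-1)\le c_0\eta+\frac{8c_0r^2}{\sqrt k}\le2c_0\eta .\qquad\square
$$

### B.5 Trace and dimension

**Lemma 10.** *On $\mathcal H$, we have $\tau(\tilde A^2)\ge(1-\eta)^2$.*

**Proof.** For $i<j$, the product $(\Pi\hat Z_i\Pi)(\Pi\hat Z_j\Pi)$ is off-diagonal in the $j$-th qubit, so it has trace zero. Also $(\Pi\hat Z_j\Pi)^2=(\Pi Z_j\Pi)^2$, whose trace does not depend on $j$. Therefore
$$
\tau(\tilde A^2)=\frac{\|\Pi Y\Pi\|_2^2}{m\operatorname{tr}\Pi}
=\frac1{r\operatorname{tr}\Pi}\sum_{\mu,\nu}\tau(G_\mu^*G_\nu)\,\operatorname{tr}\bigl((\Pi W_\mu\Pi)^*\,\Pi W_\nu\Pi\bigr).
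$$
The last factors form a nonnegative Gram matrix. By (11) and (7),
$$
\tau(\tilde A^2)\ge\frac{1-2/r}{r\operatorname{tr}\Pi}\sum_\mu\|\Pi W_\mu\Pi\|_2^2\ge(1-\eta)^2 .\qquad\square
$$

**Proof of Theorem 1.** Put $A(x)=(1+220\eta)^{-1/2}\tilde A(x)$. For every unit vector $x$, Lemmas 8 and 9 give $\|A(x)\|\le1$, and Lemma 10 gives
$$
\tau\bigl(A(x)^2\bigr)\ge\frac{(1-\eta)^2}{1+220\eta}\ge1-222\eta=1-\delta .
$$
Thus the matrices $A_i=A(e_i)$ form a $\delta$-spin system. Their size satisfies
$$
d=\dim\mathcal H\le(2nr^2)^k\dim\mathcal K .
$$
The numbers $r$, $k$ and $\log\dim\mathcal K$ do not depend on $n$. By Theorem 4 and the definition of $k$, each is at most $(1/\delta)^{O(1/\delta^2)}$. Since $n\ge2$, we obtain $d\le n^{\gamma(\delta)}$ for a suitable absolute constant $c$. $\square$

## References

1. M. Hayashi, "A linear programming approach to attainable Cramér-Rao type bounds and randomness condition," arXiv:quant-ph/9704044 (1997); revised as arXiv:quant-ph/0102120 (2001).
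2. R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).
3. K. Yamagata, "An attainable Gill-Massar-type bound for spin-factor models," arXiv:2609.23020 (2026).
4. B. Passer, O. M. Shalit and B. Solel, J. Funct. Anal. **274**, 3197 (2018).
5. A. Bluhm and I. Nechita, J. Math. Phys. **59**, 112202 (2018).
6. A. Bluhm, C. Lancien and I. Nechita, "Random measurements are almost maximally incompatible," arXiv:2507.20600 (2025).
7. R. Chao, B. W. Reichardt, C. Sutherland and T. Vidick, "Overlapping qubits," in *Proc. ITCS* (2017).
8. J. F. Adams, P. D. Lax and R. S. Phillips, Proc. Amer. Math. Soc. **16**, 318 (1965).
9. E. Nelson, Ann. of Math. **70**, 572 (1959).
10. Y. Aharonov and D. Bohm, Phys. Rev. **115**, 485 (1959).
11. G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, "Spherical cubes and rounding in high dimensions," in *Proc. FOCS* (2008).
12. N. Alon and B. Klartag, J. Topol. Anal. **1**, 101 (2009).
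13. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
14. G. Aubrun, S. Szarek and E. Werner, Commun. Math. Phys. **305**, 85 (2011).
15. F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **353**, 469 (2017).
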